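# Peer Effects Sharpen Treatment Targeting: Minimax Regret with Heterogeneous Effects on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether peer effects make it harder or easier to learn whom to treat. We work in the model of Zhou (2025), which combines linear-in-means interference with a treatment response in a reproducing kernel Hilbert space (RKHS). We find the order of the minimax regret on every network of bounded degree, and attain it with a closed-form rule. Without peer effects, this order is the rate $h_n$ at which the response can be estimated. On a random network with unequal degrees, all at least three, any positive endogenous peer effect improves it to $h_n^2$, apart from one knife-edge case. No margin condition is assumed. If individuals with two friends are also present, the regret is of order $h_n^{1+\alpha}$, where $\alpha$ is an explicit function of the peer effect with a phase transition. The main step is a sharp anti-concentration theorem for PageRank on sparse undirected random graphs. It also yields root-$n$ estimation of the optimal welfare.

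**Keywords:** minimax regret, PageRank, peer effects, RKHS, treatment choice.
**JEL classification:** C14, C21, C44, D85.

## 1 Introduction

Network experiments are often run in order to decide who should receive a program. Cai et al. (2015), for example, offered insurance information sessions to farmers who could pass the information on to friends. Zhou (2025) re-analyzes their data with a model that has a non-parametric treatment response and both endogenous and contextual peer effects. He then ranks households by their estimated contribution to the total outcome. We ask how much welfare is lost because these contributions must be estimated, and how that loss depends on the peer effects.

One might expect peer effects to raise the loss, since they amplify each mistake. A small example shows a force in the other direction. Three people stand on a path, a treatment costs 1, and there is no contextual effect. Without interference, each is worth treating when her response exceeds 1. A response close to 1 therefore makes all three decisions difficult. With an endogenous peer effect of $1/2$, the break-even responses become $3/5$, $3/8$ and $3/5$. No single response is now borderline for everyone.

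Our first result shows that this dispersion determines the minimax regret. Up to constants, the regret is $h_n$ times the largest share of break-even responses that fits in a window of width $h_n$.

Our main result computes this share for random networks with given degrees. Suppose the degrees are unequal and at least two. Let $\beta>0$ be the endogenous peer effect, and let $p$ be the probability that a random friend has exactly two friends. Outside one knife-edge case, the minimax regret is of order

$$h_n^{1+\alpha},\qquad \alpha=\min\left\{1,\ \frac{2\log(1/p)}{\operatorname{arcosh}(1/\beta)}\right\},\tag{1}$$

up to a logarithm at the single value of $\beta$ where the two terms are equal. The network contains no continuous random variable, and spillovers of any fixed range produce only finitely many break-even responses. The improvement comes entirely from the infinite feedback in the equilibrium.

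Section 2 sets up the problem, and Section 3 describes the rule. Section 4 states the main results. Section 5 turns to the optimal welfare, and Section 6 concludes. All proofs are in the Appendix. They use no theorem of Zhou (2025).

### Related Literature

Viviano (2025) obtains regret of order $n^{-1/2}$ under local interference, relative to the best rule in a class of bounded complexity. Ananth (2026) studies rules that depend on the target network, and Xia et al. (2026) derive rates under interference by assuming a margin condition. Our outcome model is more structured than theirs. In return, we obtain rates faster than $n^{-1/2}$ against the unrestricted optimum, with no margin condition.

Without a margin condition, classification is typically as hard as regression (Yang, 1999). With one, faster rates are available (Audibert and Tsybakov, 2007; Kitagawa and Tetenov, 2018). That averaging over thresholds turns decision loss into a quadratic-type loss goes back at least to Schervish (1989). Here the thresholds are generated by the equilibrium, and the work lies in finding their distribution.

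Garavaglia et al. (2020) and Henning et al. (2024) study the limiting law of PageRank and its tails. Bartolucci et al. (2024) study the law of Katz centrality by the cavity method. We need small-interval probabilities on the finite graph, at scales polynomial in $n$, and know of no earlier bound of this kind. Densities for *linear* branching recursions are studied by Dubuc (1971) and Liu (2001), where the chance of having one offspring plays the role of our $p$. On an undirected graph the recursion is non-linear, as in the question of Lyons et al. (1997) on the conductance of random trees. Our proof borrows the push exploration of Andersen et al. (2006), boundary resampling in the spirit of Bauerschmidt et al. (2019), and the classical multiple-scattering expansion of a resolvent.

## 2 Methodology

There are $n$ individuals on a simple undirected network with adjacency matrix $A$ and degrees $d_i$. Let $G_{ij}=A_{ij}/d_i$. We observe the network, covariates $X_i$, treatments $Z_i$ and outcomes $Y_i$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the response function, and $n$ is large throughout.

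### 2.1 Reproducing Kernel Hilbert Space

**Assumption 2.1** (Kernel)**.** The RKHS $\mathcal H$ has kernel $K(x,x')=\sum_{l\ge1}s_l\phi_l(x)\phi_l(x')$, where:

(2.1a) the $\phi_l$ are uniformly bounded and orthonormal under the covariate law $P_X$, and $\phi_1\equiv1$;

(2.1b) $s_l\asymp l^{-r}$ for some $r>1$.

Periodic Sobolev spaces with uniform covariates are the standard example. Put

$$J=\lceil n^{1/(r+1)}\rceil,\qquad h_n=n^{-\frac{r}{2(r+1)}}\asymp\sqrt{J/n}.$$

### 2.2 Model of Interference

Following Zhou (2025), outcomes satisfy

$$Y_i=\beta(GY)_i+\delta(GZ)_i+f(X_i)Z_i+\epsilon_i.\tag{2}$$

Each treatment has a known cost $\kappa$.

**Assumption 2.2** (Experiment)**.**

(2.2a) The network is fixed or random, with $1\le d_i\le D$.

(2.2b) The network and all $X_i\sim P_X$, $Z_i\sim\text{Bernoulli}(\pi)$ and $\epsilon_i\sim N(0,\sigma^2)$ are mutually independent. Here $\sigma>0$, and $\pi\in(0,1)$ is known.

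(2.2c) $\theta=(\beta,\delta)$ lies in a known set $\Theta=[0,\bar\beta]\times[-\bar\delta,\bar\delta]$ with $\bar\beta<1$.

(2.2d) $f\in\mathcal F=\{f:\|f\|_{\mathcal H}\le B\}$, where $B\ge1+(\bar\tau+1)/\sqrt{s_1}$ and $\bar\tau=|\kappa|+\bar\delta D/(1-\bar\beta)$.

*Remark 2.1.* The condition on $B$ is used only in the lower bound. It ensures that $\mathcal F$ contains responses near the break-even values.

### 2.3 Regret

Let $M=(I-\beta G)^{-1}$, $m=M^\top\mathbf 1$ and $g=G^\top m$, so that $m_i=1+\beta g_i$. The vector $(1-\beta)m$ is PageRank with damping factor $\beta$, normalized to have mean one. By (2), the expected average outcome of an allocation $z\in\{0,1\}^n$, net of cost, is

$$W(z)=\frac1n\sum_iz_i\{m_if(X_i)+\delta g_i-\kappa\}=\frac1n\sum_iz_im_i\{f(X_i)-\tau_i\},\qquad\tau_i=\frac{\kappa-\delta g_i}{m_i}.$$

The term $m_if(X_i)+\delta g_i$ is the contribution index of Zhou (2025, Section 6.1), and $\tau_i$ is the *break-even response*. He fixes the number of treatments, whereas we price them.

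Since $d_i(G^k)_{ij}=d_j(G^k)_{ji}$, every column sum of $G^k$ is at most $D$. Hence $1\le m_i\le D/(1-\beta)$ and $|\tau_i|\le\bar\tau$. Moreover, $m_i$ and $\tau_i$ are Lipschitz in $\theta\in\Theta$, uniformly over networks.

**Definition 2.1.** The *regret* of $z$ is $\operatorname{Reg}(z)=\max_{z'}W(z')-W(z)$. The *minimax regret* and the *concentration function* are

$$\mathcal R_n=\inf_{z}\sup_{f\in\mathcal F}\mathbb E\operatorname{Reg}(z),\qquad Q_n(h)=\sup_t\frac1n\sum_i\mathbb P(t\le\tau_i\le t+h).$$

The infimum is over all data-dependent rules, including randomized rules and rules that know $\theta$. If the network is random, $\mathbb E$ and $\mathbb P$ average over it.

## 3 Estimation

### 3.1 Peer Effects

Let $\chi_i$ indicate that $i$ and all her friends are untreated, and define

$$\hat\Phi(b)=\frac1n\sum_{\text{edges }\{i,j\}}\chi_i\chi_j\{Y_i-b(GY)_i\}\{Y_j-b(GY)_j\}.$$

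This quadratic has at most one root at which its slope is negative. Let $\hat\beta$ be that root projected onto $[0,\bar\beta]$, or zero if there is none. This adapts the root estimator of Jin and Lee (2012). Let $\hat\delta$ be the projection onto $[-\bar\delta,\bar\delta]$ of

$$\frac1{n\pi(1-\pi)}\sum_i(1-Z_i)\{Y_i-\hat\beta(GY)_i\}.$$

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, $\mathbb E[|\hat\theta-\theta|^k\mid G,X]\le C_kn^{-k/2}$ for every $k\ge2$.*

### 3.2 Targeting Algorithm

Let $\mathbf K=(K(X_i,X_j))_{i,j\le n}$ and $H=\mathbf K(\mathbf K+JI)^{-1}$. For $\theta'=(\beta',\delta')$, put

$$U_i(\theta')=Z_i\{Y_i-\beta'(GY)_i-\delta'(GZ)_i\}/\pi.$$

**Algorithm 1.**

1. Compute $\hat\theta$ and the break-even responses $\hat\tau_i=\tau_i(\hat\theta)$.
2. Compute the kernel ridge fit $\hat f=HU(\hat\theta)$.
3. Set $\hat z_i=\mathbf 1\{\hat f_i>\hat\tau_i\}$.

## 4 Theoretical Results

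### 4.1 Regret on an Arbitrary Network

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2,*

$$c\,h_nQ_n(h_n)\le\mathcal R_n\le\sup_{f\in\mathcal F}\mathbb E\operatorname{Reg}(\hat z)\le C\,h_nQ_n(h_n).$$

*The constants are uniform over $\theta\in\Theta$ and over the law of the network.*

Since $ch_n\le Q_n(h_n)\le1$, the order of the regret always lies between $h_n^2$ and $h_n$. Without peer effects it is $h_n$.

### 4.2 Random Networks

**Assumption 4.1** (Given degrees)**.** Let $\nu$ be a distribution on $\{1,\dots,D\}$ with $\nu_D>0$. The network is uniform among simple graphs with a given degree sequence. All degrees lie in the support of $\nu$, and $n\nu_k+O(1)$ of them equal $k$.

For $\beta>0$, define

$$p=\frac{2\nu_2}{\sum_kk\nu_k},\qquad\gamma=\frac{2\log(1/p)}{\operatorname{arcosh}(1/\beta)},$$

with $\gamma=\infty$ if $p=0$.

**Theorem 4.2** (Anti-concentration of PageRank)**.** *Let Assumption 4.1 hold with $\nu_1=0$ and $\nu$ not a point mass. Fix $\beta\in(0,1)$ and $\eta\in(0,1/2)$. If $\gamma\ne1$, then uniformly over $n^{-1/2+\eta}\le h\le1/2$,*

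$$\sup_t\frac1n\sum_i\mathbb P(t\le m_i\le t+h)\asymp h^{\min\{1,\gamma\}}.$$

*If $\gamma=1$, the left side lies between $ch$ and $Ch\log(1/h)$.*

*The limiting law of $m_i$ at a uniformly chosen individual has a continuous density if $\gamma>1$, and an infinitely differentiable density if $p=0$. It has no bounded density if $\gamma<1$.*

The two theorems together cover every bounded degree distribution.

**Corollary 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold, and fix $\theta$.*

*(i) If $\beta=0$, or $\beta\kappa+\delta=0$, or $\nu$ is a point mass, or $\nu_1>0$, then $\mathcal R_n\asymp h_n$.*

*(ii) Otherwise, with $\beta_c=2p^2/(1+p^4)$,*

$$\mathcal R_n\asymp\begin{cases}h_n^{1+\gamma},&0<\beta<\beta_c,\\ h_n^2=n^{-r/(r+1)},&\beta>\beta_c.\end{cases}$$

*At $\beta=\beta_c$ we have $ch_n^2\le\mathcal R_n\le Ch_n^2\log n$.*

*In every case Algorithm 1 attains $\mathcal R_n$ up to a constant.*

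*Remark 4.1.* Let $r=2$, and let half the population have two friends and half have three. Then $\beta_c\approx0.312$. The regret is of order $n^{-1/3}$ at $\beta=0$, about $n^{-0.54}$ at $\beta=0.1$, and $n^{-2/3}$ for all $\beta>\beta_c$. Below $\beta_c$, the rate is set by individuals in the middle of long chains, whose break-even responses nearly coincide.

*Remark 4.2.* The condition $\beta\kappa+\delta\neq0$ is the non-cancellation condition of Bramoullé et al. (2009), evaluated at a response equal to the cost. When it fails, the marginal treatment has no spillover.

## 5 Extension: The Optimal Welfare

Applied work also reports the gain from the best allocation, $V=\max_zW(z)$. Without peer effects, $V$ is an average of $(f(X_i)-\kappa)_+$. For functionals with such a kink, the minimax rate in Gaussian white noise improves on the non-parametric rate only by logarithms (Lepski et al., 1999). Dispersed break-even responses smooth the kink.

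**Proposition 5.1.** *Under Assumptions 2.1 and 2.2, there is an estimator $\hat V$, not requiring knowledge of $\theta$, such that uniformly over $f\in\mathcal F$,*

$$\hat V-V=O_p\big(n^{-1/2}+h_nQ_n(h_n)\big).$$

*In case (ii) of Corollary 4.1, $\hat V$ is therefore root-$n$ consistent whenever $\gamma\ge1/r$. This always holds when all degrees are at least three.*

## 6 Conclusion

Endogenous peer effects spread out the responses at which treatment breaks even. On irregular random networks this can square the minimax regret, and contextual effects alone cannot do so. The conclusion relies on covariates being independent of the network, and on $f$ being fixed before the network is drawn. We have not treated a fixed quota of treatments, the giant component alone when $\nu_1>0$, or the logarithmic gap at $\beta_c$.

## References

Ananth, A. (2026). Optimal treatment assignment rules on networked populations. arXiv:2610.32735.

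Andersen, R., Chung, F., and Lang, K. (2006). Local graph partitioning using PageRank vectors. *Proceedings of FOCS*.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35.

Bartolucci, S., Caccioli, F., Caravelli, F., and Vivo, P. (2024). Distribution of centrality measures on undirected random networks via cavity method. arXiv:2402.10566.

Bauerschmidt, R., Huang, J., and Yau, H.-T. (2019). Local Kesten–McKay law for random regular graphs. *Communications in Mathematical Physics*, 369.

Bramoullé, Y., Djebbari, H., and Fortin, B. (2009). Identification of peer effects through social networks. *Journal of Econometrics*, 150.

Cai, J., de Janvry, A., and Sadoulet, E. (2015). Social networks and the decision to insure. *American Economic Journal: Applied Economics*, 7.

Dubuc, S. (1971). La densité de la loi-limite d'un processus en cascade expansif. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 19.

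Garavaglia, A., van der Hofstad, R., and Litvak, N. (2020). Local weak convergence for PageRank. *Annals of Applied Probability*, 30.

Henning, F., van der Hofstad, R., and Litvak, N. (2024). Power-law hypothesis for PageRank on undirected graphs. arXiv:2407.13730.

van der Hofstad, R. (2024). *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press.

Janson, S. (2009). The probability that a random multigraph is simple. *Combinatorics, Probability and Computing*, 18.

Jin, F. and Lee, L.-F. (2012). Approximated likelihood and root estimators for spatial interaction in spatial autoregressive models. *Regional Science and Urban Economics*, 42.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

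Liu, Q. (2001). Asymptotic properties and absolute continuity of laws stable by random weighted mean. *Stochastic Processes and their Applications*, 95.

Lyons, R., Pemantle, R., and Peres, Y. (1997). Unsolved problems concerning random walks on trees. In *Classical and Modern Branching Processes*. Springer.

Schervish, M. J. (1989). A general method for comparing probability assessors. *Annals of Statistics*, 17.

Viviano, D. (2025). Policy targeting under network interference. *Review of Economic Studies*, 92.

Xia, J., Zhang, J., and Kong, D. (2026). Nash equilibrium individualized treatment regimes under network interference. arXiv:2610.24357.

Yang, Y. (1999). Minimax nonparametric classification, Part I: Rates of convergence. *IEEE Transactions on Information Theory*, 45.

Zhou, L. (2025). Heterogenous treatment effects under complex network interference. Working paper, Pennsylvania State University.

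## Appendix A Proof of Propositions

Here and in Appendix B.1, $\|\cdot\|_k$ is the $L^k$ norm conditional on $(G,X)$. The class $\mathcal F$ is uniformly bounded and the rows of $M$ sum to $1/(1-\beta)$, so $\|Y_i\|_k\le C_k$.

### A.1 Proposition 3.1: Peer Effects

*Proof.* If $\chi_i=1$, then $Y_i-b(GY)_i=\epsilon_i+(\beta-b)(GY)_i$. Hence

$$\mathbb E[\hat\Phi(b)\mid G,X]=(\beta-b)A_1+(\beta-b)^2A_2,$$

where $|A_2|\le C$. Because $GM\ge G$ entrywise,

$$A_1=\frac{\sigma^2}n\sum_{\text{edges }\{i,j\}}\mathbb E[\chi_i\chi_j\mid G]\{(GM)_{ij}+(GM)_{ji}\}\ge\sigma^2(1-\pi)^{2D}.$$

Let $F$ be a coefficient of $\hat\Phi$, and let $F^{(l)}$ be its value after resampling $(Z_l,\epsilon_l)$. Resampling changes at most $D+1$ of the $\chi_i$. It changes $Y_i$ by at most $C(1+|\epsilon_l|+|\epsilon_l'|)\sum_jM_{ij}$, where $j$ ranges over $l$ and her friends. The column sums of $M$ and $G$ are bounded, so $\|F-F^{(l)}\|_k\le C_k/n$. Burkholder's inequality for the Doob martingale gives

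$$\|F-\mathbb E[F\mid G,X]\|_k^2\le C_k\sum_l\|F-F^{(l)}\|_k^2\le C_k/n.$$

Let $\Xi$ be the largest of the three coefficient errors. If $\Xi$ is below a small constant, then $\hat\Phi$ passes from positive to negative within $C\Xi$ of $\beta$. It therefore has a root of negative slope there. Since $\hat\beta$ is bounded, $|\hat\beta-\beta|\le C\Xi$ in all cases.

With $\beta$ in place of $\hat\beta$, the statistic defining $\hat\delta$ has mean $\delta$, and the same inequality bounds its fluctuations. Substituting $\hat\beta$ adds at most $C_kn^{-1/2}$ in $L^k$, by Hölder's inequality. ■

### A.2 Proposition 5.1: The Optimal Welfare

*Proof.* Assign folds $S_i\in\{0,1\}$ by independent fair coins. For $\theta'\in\Theta$, define

$$\tilde f_i=2\sum_jH_{ij}\mathbf 1\{S_j\ne S_i\}U_j(\theta'),\qquad\tilde z_i=\mathbf 1\{\tilde f_i>\tau_i(\theta')\},$$

$$\hat V(\theta')=\frac1n\sum_i\tilde z_i\,m_i(\theta')\{U_i(\theta')-\tau_i(\theta')\}.$$

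Following Le Cam's discretization device, round $\hat\theta$ toward zero to a point $\check\theta\in n^{-1/2}\mathbb Z^2$, and set $\hat V=\hat V(\check\theta)$. Fix $T>0$ and a point $\theta'\in\Theta$ within $T/\sqrt n$ of $\theta$.

Suppose first that the data are generated under $\theta'$. Given $(G,X)$, the $U_j(\theta')$ are independent with means $f(X_j)$ and bounded moments. In the notation of Lemma B.2, $\|\tilde f_i-f(X_i)\|_4\le|b_i|+C\sqrt{H_{ii}}$, so Lemma B.1 applies to $\tilde z$. Also,

$$\hat V(\theta')-W(\tilde z)=\frac1n\sum_i\tilde z_im_i\{U_i(\theta')-f(X_i)\}.$$

The terms in one fold are independent and centered given $(G,X)$, the folds, and the other fold's $U_j(\theta')$. The difference is thus $O(n^{-1/2})$ in $L^2$. The values of $Q_n(h_n)$ under $\theta$ and $\theta'$ are comparable, since each $\tau_i$ moves by $O(n^{-1/2})$. The claimed bound therefore holds for $\hat V(\theta')-V(\theta')$ under $\theta'$.

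We now transfer it to $\theta$. Given $(G,X,Z)$, the vector $Y$ is Gaussian. Its mean is $C\sqrt n$-Lipschitz in $\theta$. Since $\|G^k\|_{\rm op}\le\sqrt D$, its covariance $\sigma^2MM^\top$ is Lipschitz in operator norm and has eigenvalues in $[c,C]$. Hence $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le CT^2$. The inequality $\mathbb P_\theta(E)\le(\mathrm{KL}+\log2)/\log(1/\mathbb P_{\theta'}(E))$ transfers the $O_p$ bound, and $|V(\theta')-V(\theta)|\le CT/\sqrt n$.

Finally, by Proposition 3.1, $\check\theta$ is one of $O(T^2)$ such grid points, except with probability $O(T^{-2})$. A union bound completes the proof. ■

## Appendix B Proof of Main Theorems

### B.1 Regret on an Arbitrary Network

**Lemma B.1.** *Suppose a rule treats $i$ exactly when $f(X_i)-\tau_i+e_i>0$, where $\|e_i\|_4\le w_i$. Suppose that $w_i>0$ depends only on $X$, that the pairs $(f(X_i),w_i)$ are identically distributed, and that $\mathbb Ew_i^2\le Ch_n^2$. Then the expected regret is at most $Ch_nQ_n(h_n)$.*

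*Proof.* Put $x_i=f(X_i)-\tau_i$. A mistake at $i$ costs $m_i|x_i|/n$ and requires $|e_i|\ge|x_i|$. The expected regret is thus at most

$$C\,\mathbb E\big[|x|\min\{1,w_1^4/x^4\}\big],\qquad x=f(X_1)-\tau_I,$$

where $I$ is a uniform index. We used here that the network is independent of $X$.

Given $X$, each shell $\{kw_1\le|x|<(k+1)w_1\}$ has probability at most $2Q_n(w_1)$. The integrand on it is at most $w_1\min\{1,k^{-3}\}$. Summing over $k\ge0$ gives the bound $C\,\mathbb E[w_1Q_n(w_1)]$. Now use $Q_n(w)\le(1+w/h_n)Q_n(h_n)$. ■

**Lemma B.2.** *Let $\mathbf f=(f(X_i))_{i\le n}$ and $b=(H-I)\mathbf f$. Then $w_i=C(b_i^2+H_{ii}+1/n)^{1/2}$ has the properties required of $w_i$ in Lemma B.1.*

*Proof.* The pairs are identically distributed by exchangeability. We can write $\mathbf f=\mathbf K^{1/2}v$ with $|v|\le B$, so

$$|b|^2\le B^2\sup_{t\ge0}\frac{tJ^2}{(t+J)^2}=\frac{B^2J}4.$$

Split $\mathbf K=\mathbf K_1+\mathbf K_2$, where $\mathbf K_1$ contains the first $J$ terms of the kernel expansion. Since $\mathbf K_1$ has rank at most $J$, Weyl's inequality gives $\operatorname{tr}H\le J+\operatorname{tr}\mathbf K_2/J$. Hence $\mathbb E\operatorname{tr}H\le J+CnJ^{-r}\le CJ$, and $\mathbb Ew_i^2\le CJ/n$. ■

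#### Proof of Theorem 4.1

*Step 1: Upper bound.* Write

$$\hat f-\mathbf f=b+H\{U(\theta)-\mathbf f\}+H\{U(\hat\theta)-U(\theta)\}.$$

Note that $\sum_jH_{ij}^2\le H_{ii}$. Given $(G,X)$, the entries of $U(\theta)-\mathbf f$ are independent and centered, with bounded moments. Entry $i$ of the second term therefore has $L^4$ norm at most $C\sqrt{H_{ii}}$.

By Cauchy–Schwarz, entry $i$ of the third term is at most $C\sqrt{H_{ii}}\,|\hat\theta-\theta|(|GY|+\sqrt n)$ in absolute value. By Proposition 3.1, its $L^4$ norm is also at most $C\sqrt{H_{ii}}$. Finally, $\|\hat\tau_i-\tau_i\|_4\le Cn^{-1/2}$. Lemmas B.1 and B.2 give the upper bound.

*Step 2: A prior.* Choose $t$ with $n^{-1}\sum_i\mathbb P(\tau_i\in[t,t+h_n])\ge Q_n(h_n)/2$. Then $|t|\le\bar\tau+1$. Draw

$$f=t+a_0n^{-1/2}\sum_{l\le J}\zeta_l\phi_l,\qquad\zeta\sim N(0,I_J).$$

We have $\|f-t\|_{\mathcal H}^2\le Ca_0^2|\zeta|^2/J$. For a small constant $a_0$, it follows that $f\in\mathcal F$ except with probability $e^{-cJ}$. The regret of any rule has a bounded second moment under this prior. The exceptional event thus contributes $o(h_n^2)$, and it suffices to bound the Bayes regret.

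*Step 3: The posterior.* With $\theta$ known, the data are equivalent to the network together with $(X_i,Z_i,f(X_i)Z_i+\epsilon_i)_{i\le n}$. The latter are independent of the network. Put $\varphi_i=(\phi_l(X_i))_{l\le J}$. The posterior of $\zeta$ is Gaussian with precision

$$\Omega=I+\frac{a_0^2}{n\sigma^2}\sum_jZ_j\varphi_j\varphi_j^\top.$$

Let $\bar f_i$ and $v_i$ be the posterior mean and variance of $f(X_i)$. By Cauchy–Schwarz,

$$v_i=\frac{a_0^2}n\varphi_i^\top\Omega^{-1}\varphi_i\ge\frac{a_0^2}n\frac{|\varphi_i|^4}{\varphi_i^\top\Omega\varphi_i}.$$

Since $|\varphi_i|^2$ has mean $J$ and is at most $CJ$, it exceeds $J/2$ with probability at least $c$. Also $\mathbb E\varphi_i^\top\Omega\varphi_i\le CJ$ and $\mathbb E(\bar f_i-t)^2\le a_0^2J/n$. By Markov's inequality, the event

$$\{v_i\ge ch_n^2,\ |\bar f_i-t|\le Ch_n\}$$

has probability bounded away from zero. It is independent of the network.

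Suppose this event occurs and $\tau_i\in[t,t+h_n]$. Either decision for $i$ then has posterior expected loss at least $n^{-1}\mathbb E(\sqrt{v_i}\,\mathcal N-|\bar f_i-\tau_i|)_+\ge ch_n/n$, where $\mathcal N$ is standard normal. Summing over $i$ gives the lower bound. ■

### B.2 Anti-Concentration of PageRank

We work in the pairing model. Node $i$ has $d_i$ half-edges, and these are matched uniformly at random. The entry $A_{ij}$ counts half-edges of $i$ matched to half-edges of $j$. Conditioned on being simple, the graph has the law in Assumption 4.1. For bounded degrees, it is simple with probability bounded away from zero (Janson, 2009). Constants may now depend on $\beta$, $\nu$ and $\eta$.

Let $\underline d<D$ be the smallest degree. Put $L=\operatorname{diag}(d)-\beta A$ and $u=L^{-1}\mathbf 1$. The matrix $L$ is symmetric and $L^{-1}=M\operatorname{diag}(d)^{-1}$, so $m_i=d_iu_i$. If $(\mathsf X_t)$ is simple random walk, with expectation $\mathsf E_i$ when started at $i$, then

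$$(L^{-1}\rho)_i=\mathsf E_i\sum_{t\ge0}\beta^t\frac{\rho(\mathsf X_t)}{d(\mathsf X_t)}\qquad\text{for every vector }\rho.\tag{3}$$

In particular $u_-\le u_i\le u_+$, where $u_-=1/(D(1-\beta))$ and $u_+=1/(\underline d(1-\beta))$.

Fix a node $o$ and a frequency $\xi$ with $1\le\xi\le n^{1/2-\eta}$. Put $a=(1-\beta)^2/2$. To bound $\mathbb Ee^{\mathrm i\xi u_o}$, we first explore the graph out to the nodes whose influence on $u_o$ is of order $1/\xi$. We then show that rewiring edges at those nodes shifts the phase $\xi u_o$ almost independently.

For $S\ni o$, let $T$ be the walk's exit time from $S$, and put $\mu_S(v)=\mathsf E_o[\beta^T;\mathsf X_T=v]$. This vector depends only on the edges at $S$. Start from $S=\{o\}$ and reveal those edges. While some $v\notin S$ has $\mu_S(v)>a/\xi$, add the first such node to $S$ and reveal its edges. From now on $S$ is the final set, $\partial S$ is its set of outside neighbors, and $\rho=\xi\mu_S$. Given the exploration, the remaining half-edges are matched uniformly.

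**Lemma B.3** (Exploration)**.**

*(i) $|S|\le C\xi$.*

*(ii) $\rho$ vanishes off $\partial S$, and $\beta a/D\le\rho_v\le a$ on $\partial S$.*

*(iii) $\xi u_o-\rho^\top u$ is determined by the revealed edges.*

*(iv) $M_{ov}\le C_0/\xi$ for every $v\notin S$, where $C_0=aD/(1-\beta)$.*

*Proof.* For each $w\in S$, the walks that first reach $w$ without leaving $S$ have discounted weight greater than $a/\xi$. This holds when $w$ is added, and remains true as $S$ grows. Thus $M_{ow}>a/\xi$, which gives (i) because the rows of $M$ sum to $1/(1-\beta)$.

One further step from $w$ gives the lower bound in (ii). The upper bound is the stopping rule. Part (iii) is the strong Markov property at $T$ applied to (3). The same property gives $M_{ov}=\sum_w\mu_S(w)M_{wv}\le(a/\xi)m_v$, which is (iv). ■

Let $N_3$ be the number of nodes in $S$ of degree at least three. When $p=0$, the symbol $\gamma$ in the bounds below stands for any fixed positive number.

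**Lemma B.4** (Branching)**.** *For every $c_1>0$,*

$$\mathbb E\exp(-c_1\min\{N_3,\log^2n\})\le C\big(\xi^{-\gamma}+n^{-1}\log^6n\big).$$

*Proof. Step 1: Nodes that must lie in $S$.* Let $q=e^{-\operatorname{arcosh}(1/\beta)}$, so that $q+q^{-1}=2/\beta$. When $p>0$ we have $q^\gamma=p^2$.

Consider a path of length $l$ whose interior nodes have degree two. By the discounted gambler's ruin formula, the discounted probability of reaching one end from the other is at least

$$\frac\beta D\cdot\frac{q^{-1}-q}{q^{-l}-q^l}\ge q^{l+\Lambda-1},$$

for a fixed integer $\Lambda\ge1$.

Give nodes of degree two cost $1$, and all others cost $\Lambda$. Take a self-avoiding path from $o$ to $v$ whose interior has total cost at most $k$. Splitting it at its interior nodes of degree at least three gives $M_{ov}\ge q^{k+\Lambda}$.

Let $k_\xi$ be the largest integer with $q^{k_\xi+\Lambda}>C_0/\xi$. Then $q^{k_\xi}\asymp1/\xi$. By Lemma B.3(iv), $S$ contains every node reached at cost at most $k_\xi$. We may assume $k_\xi\ge0$, since the lemma is trivial for bounded $\xi$.

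*Step 2: A recursion.* Consider a Galton–Watson tree in which a node has degree $j$, and hence $j-1$ children, with probability proportional to $j\nu_j$. Let $B_k$ count the nodes of degree at least three whose strict ancestors have total cost at most $k$. Put $\psi_k=\mathbb Ee^{-c_1B_k}$. Conditioning on the root's degree gives

$$\psi_k\le p\,\psi_{k-1}+\psi_{k-\Lambda}^2\qquad(k\ge\Lambda).$$

Since $\nu_1=0$ and $p<1$, we have $B_k\to\infty$ almost surely, so $\psi_k\to0$.

Given $\varrho\in(p,1)$, choose $\epsilon>0$ with $p/\varrho+\epsilon\varrho^{-\Lambda}\le1$. For large $k$ we have $\psi_k\le p\psi_{k-1}+\epsilon\psi_{k-\Lambda}$. Induction then gives $\psi_k\le C\varrho^k$. This suffices when $p=0$.

When $p>0$, take $\varrho<\sqrt p$. The recursion gives $p^{-k}\psi_k\le p^{-(k-1)}\psi_{k-1}+C(\varrho^2/p)^k$, so $\psi_k\le Cp^k$. In both cases $\psi_{k_\xi}^2\le C\xi^{-\gamma}$.

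*Step 3: Coupling.* Starting afresh from two half-edges of $o$, reveal the nodes reached at cost at most $k_\xi$. Stop early if $\log^2n$ nodes of degree at least three are found. Each chain of degree-two nodes is followed for at most $C\log n$ steps, so there are at most $C\log^3n$ steps in all.

Each step is within total variation $Cn^{-1}\log^3n$ of finding a new node with the size-biased degree law. The search therefore agrees with two independent trees from Step 2, except with probability $Cn^{-1}\log^6n$. The expectation in the lemma is at most $\psi_{k_\xi}^2+e^{-c_1\log^2n}+Cn^{-1}\log^6n$. ■

Next fix an integer $\ell$. The *branch* behind $x$ on an edge $vx$ is the set of nodes within $\ell$ steps of $x$ after that edge is deleted. A *switch* replaces two edges $vx$, $v'x'$ by $vx'$, $v'x$. Its *balls* are the balls of radius $\ell+1$ about $v$ and $v'$. Call the switch *good* if:

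- $v\in\partial S$, the two balls are disjoint, and $\rho$ vanishes on the ball about $v'$;
- the branch behind $x$ avoids $v$ and $\partial S$, and all its nodes have degree $D$;
- the branch behind $x'$ avoids $v'$, and all its nodes have degree $\underline d$.

**Lemma B.5** (Switching)**.** *There are constants $\ell$ and $c_2>0$ with the following property. Take a multigraph with $N$ good switches whose $2N$ balls are disjoint. Let $u(\omega)$ be the vector $u$ after performing the switches with $\omega_j=1$. If $\omega$ is uniform on $\{0,1\}^N$, then*

$$\big|\mathbb E_\omega e^{\mathrm i\rho^\top u(\omega)}\big|\le e^{-c_2N}.$$

*Proof. Step 1: One switch.* Let $y=L^{-1}\rho$ in the original graph. Let $A'$, $L'$ and $u'$ refer to the graph after switch $j$ alone. Since $Lu=L'u'=\mathbf 1$, its effect is

$$\Delta_j=\rho^\top(u'-u)=\beta\,y^\top(A'-A)u'=\beta\big[(y_v-y_{v'})(u'_{x'}-u'_x)+(y_x-y_{x'})(u'_{v'}-u'_v)\big].$$

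By (3), $0\le y\le a/(1-\beta)$, so the choice of $a$ gives $|\Delta_j|\le1$. Also $y_v\ge\beta a/D^2$, while $y_{v'}$ and $y_{x'}$ are $O(\beta^\ell)$.

Let $T_x$ be the first time the walk from $x$ crosses the edge attaching its branch. Put $q_x=\mathsf E_x[\beta^{T_x};T_x\le\ell]\le\beta$, and define $q_{x'}$ likewise. The switch does not change these numbers. By (3) and goodness, up to errors $O(\beta^\ell)$,

$$y_x=q_xy_v,\qquad u'_x=u_-+q_x(u'_{v'}-u_-),\qquad u'_{x'}=u_++q_{x'}(u'_v-u_+).$$

On substitution the terms in $u'_{v'}$ cancel, leaving

$$\Delta_j=\beta y_v\big[(1-q_{x'})(u_+-u'_v)+(1-q_x)(u'_v-u_-)\big]+O(\beta^\ell).$$

Since $u'_v\in[u_-,u_+]$, the bracket is at least $(1-\beta)(u_+-u_-)=1/\underline d-1/D$. Hence $c_3\le\Delta_j\le1$ for all large $\ell$, where $c_3>0$ does not depend on $\ell$.

*Step 2: Interactions.* Put $R=L^{-1}$. Switch $j$ adds to $L$ a matrix $E_j$ supported on $I_j\times I_j$, where $I_j$ is its set of four nodes. Define

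$$T_j=-E_j+E_j(L+E_j)^{-1}E_j.$$

This matrix is supported on $I_j\times I_j$, and its entries are bounded independently of $\ell$. The resolvent identity gives $(L+E_j)^{-1}=R+RT_jR$, or equivalently $T_j+E_j+E_jRT_j=0$.

Let $\Sigma_j$ be the sum of the products $T_{j_1}RT_{j_2}\cdots RT_{j_k}$ over all $k\ge1$ and all sequences of performed switches with $j_1=j$ and consecutive indices distinct. Distinct sets $I_j$ are at distance at least $\ell$. So by (3),

$$\sum_{j'\ne j}\sum_{w\in I_{j'}}R_{iw}\le\frac{\beta^\ell}{1-\beta}\qquad(i\in I_j),\tag{4}$$

and the series converges absolutely for large $\ell$. It satisfies $\Sigma_j=T_j(I+R\sum_{j'\ne j}\Sigma_{j'})$. With all sums taken over performed switches,

$$\Big(L+\sum_jE_j\Big)\Big(R+R\sum_j\Sigma_jR\Big)=I+\sum_j(T_j+E_j+E_jRT_j)\Big(I+R\sum_{j'\ne j}\Sigma_{j'}\Big)R=I.$$

Therefore

$$\rho^\top u(\omega)=\rho^\top u+\sum_j\Delta_j\omega_j+P(\omega),$$

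where $P$ is the sum of the monomials $(y^\top T_{j_1}R\cdots RT_{j_k}u)\,\omega_{j_1}\cdots\omega_{j_k}$ with $k\ge2$ and consecutive indices distinct. By (4), the absolute values of its coefficients sum to at most

$$CN\sum_{k\ge2}(C\beta^\ell)^{k-1}\le C_1N\beta^\ell,$$

with $C_1$ independent of $\ell$.

*Step 3: Averaging.* Put $\lambda=\cos(c_3/2)\in(1/2,1)$. For every index set $\mathcal A$,

$$\Big|\mathbb E_\omega\Big[e^{\mathrm i\sum_j\Delta_j\omega_j}\prod_{j\in\mathcal A}\omega_j\Big]\Big|=2^{-|\mathcal A|}\prod_{j\notin\mathcal A}\cos(\Delta_j/2)\le\lambda^N.$$

Expand $e^{\mathrm iP(\omega)}$ into monomials, using $\omega_j^2=\omega_j$. The absolute values of the coefficients sum to at most $\exp(C_1N\beta^\ell)$. The expectation in the lemma is therefore at most $\lambda^N\exp(C_1N\beta^\ell)$ in modulus. Choose $\ell$ so large that $C_1\beta^\ell\le\frac12\log(1/\lambda)$. ■

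#### Proof of Theorem 4.2

Fix $\ell$ as in Lemma B.5.

*Step 1: Find separated half-edges.* Call an edge revealed in the exploration a *collision* if it leads to a node already seen. There are at most $C\xi$ revealed edges, and each is a collision with conditional probability at most $C\xi/n$. With $k_0=\lceil1/(2\eta)\rceil$, the probability of at least $k_0$ collisions is at most $(C\xi^2/n)^{k_0}\le C/n$.

Suppose there are $k<k_0$ collisions. The revealed graph on $\bar S=S\cup\partial S$ then has $|\bar S|-1+k$ edges. The number of unmatched half-edges at $\partial S$ is

$$\sum_{v\in\bar S}(d_v-2)+2-2k\ge N_3-2k_0.$$

Greedily choose such half-edges $e_1,\dots,e_N$, at nodes $v_j$ whose mutual distances in the revealed graph exceed $2\ell+2$. Since degrees are bounded, we can arrange that

$$c\min\{N_3,\log^2n\}-C\le N\le\log^2n.$$

*Step 2: Resample.* Choose distinct further unmatched half-edges $e'_1,\dots,e'_N$ uniformly, independently of the rest of the matching. Let $v'_j$ be their nodes. For $\omega\in\{0,1\}^N$, relabel the matching by transposing $e_j$ and $e'_j$ whenever $\omega_j=1$. Each relabeling preserves the conditional law of the matching. By Lemma B.3(iii), it therefore suffices to bound $\mathbb E|\mathbb E_\omega e^{\mathrm i\rho^\top u(\omega)}|$.

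For $j=1,\dots,N$ in turn, reveal $v'_j$ and all edges at nodes within distance $\ell$ of $v_j$ or $v'_j$. Call $j$ *clean* if $v'_j$ is new and each newly revealed edge leads to a new node. Each index requires a bounded number of draws. Given that the earlier indices are clean, two bounds follow.

- Index $j$ fails to be clean with probability at most $C(\xi+\log^2n)/n$.
- With probability at least $c$, it is clean and the edges containing $e_j$ and $e_j'$ form a good switch. This is because unseen nodes of degrees $\underline d$ and $D$ each carry a fixed share of the half-edges.

If all indices are clean, the $2N$ balls are disjoint and each transposition is a switch. Condition on $\omega_j$ for the indices that are not good. Those switches do not touch the balls of the good ones, so Lemma B.5 applies. Writing $N_g$ for the number of good indices, the second bound gives

$$\mathbb E\big[e^{-c_2N_g};\text{ all indices clean}\mid\text{exploration}\big]\le e^{-cN}.$$

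Combining this with the first bound, Step 1 and Lemma B.4, we obtain

$$\big|\mathbb Ee^{\mathrm i\xi u_o}\big|\le C\xi^{-\gamma}+C\xi\,\frac{\log^6n}n,\qquad1\le\xi\le n^{1/2-\eta}.\tag{5}$$

*Step 3: Upper bound.* Esseen's concentration inequality and (5) give

$$\sup_t\mathbb P(t\le u_o\le t+h)\le Ch\int_0^{1/h}\big|\mathbb Ee^{\mathrm i\xi u_o}\big|\,d\xi\le Ch\Big(1+\int_1^{1/h}\xi^{-\gamma}d\xi+\frac{\log^6n}{nh^2}\Big).$$

The last term in parentheses is bounded because $h\ge n^{-1/2+\eta}$. Conditioning on simplicity costs a constant factor, and $m_o=d_ou_o$. This proves the upper bounds.

*Step 4: Lower bound.* The $m_i$ are bounded, so the pigeonhole principle gives the lower bound $ch$.

Now let $p>0$, $d_o=2$ and $1\le k\le C\log n$. Follow the two half-edges of $o$ for $k$ steps each. With probability at least $(p-Ck/n)^{2k}\ge cp^{2k}$, this reveals a path of degree-two nodes centered at $o$. Given the path, the remaining half-edges form a pairing model with bounded degrees. That model is simple with probability at least $c$, and then the whole graph is simple. The bound $cp^{2k}$ therefore also holds under Assumption 4.1.

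On this event, let $T$ be the time at which the walk reaches an end of the path. By (3),

$$|u_o-u_+|\le C\,\mathsf E_o\beta^T=\frac{2C}{q^k+q^{-k}}\le Cq^k.\tag{6}$$

Choose $k$ so that $q^k$ is of order $h$ and (6) confines $m_o$ to a fixed interval of length $h$. A fixed share of nodes have degree two, and $p^{2k}=(q^k)^\gamma$. This gives the lower bound $ch^\gamma$.

*Step 5: The limiting law.* By (3), the ball of radius $k$ about a node determines its $m_i$ up to $C\beta^k$. The pairing model and the uniform simple graph converge locally to the same branching tree (van der Hofstad, 2024, Chapter 4). So $m_i$ at a uniform node has the same limiting law in both.

Letting $n\to\infty$ in (5), the characteristic function of this law is $O(|\xi|^{-\gamma})$. Fourier inversion gives a continuous density when $\gamma>1$, and a smooth one when $p=0$. When $\gamma<1$, the law gives mass at least $cq^{k\gamma}$ to closed intervals of length $Cq^k$, by (6). It then has no bounded density. ■

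#### Proof of Corollary 4.1

In case (i), some value of $\tau_i$ has probability bounded away from zero:

- If $\beta=0$, then $g_i=\sum_jA_{ij}/d_j$ takes boundedly many values.
- If $\beta\kappa+\delta=0$, then $\tau_i=\kappa$ for all $i$.
- If $\nu$ is a point mass, then $g_i=1/(1-\beta)$ for all $i$.
- If $\nu_1>0$, a node of degree one lies in an isolated pair with probability at least $c$, by the conditioning argument in Step 4. All such nodes have the same $\tau_i$.

Thus $Q_n(h_n)\asymp1$, and Theorem 4.1 gives the claim.

In case (ii), we have $\tau_i=(\kappa+\delta/\beta)/m_i-\delta/\beta$, which is a bi-Lipschitz function of $m_i\in[1,D/(1-\beta)]$. Apply Theorem 4.2 with $\eta=1/(2(r+1))$, and then Theorem 4.1. Finally, $\gamma>1$ is equivalent to $q>p^2$, and hence to $\beta>2p^2/(1+p^4)$. ■
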